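# Semi-Infinite Programming: Stability with k Stationary Points allows an EMFCQ Defect of k − 1 and no more

Claude

*Autonomous unpublished manuscript*

Dorsch, Günzel, Guerra-Vázquez and Rückmann proved that the extended Mangasarian-Fromovitz constraint qualification (EMFCQ) holds at every strongly stable stationary point of a semi-infinite problem with $C^2$ data and compact index set. We show how far the uniqueness requirement in their theorem can be relaxed. Call a stationary point $k$-stable if every $C^2$-small perturbation leaves at least one and at most $k$ stationary points near it. At such a point the cone of singular multipliers has dimension at most $k-1$, and polynomial examples attain this bound for every $k$. If the gradients of the equality constraints are dependent at a $k$-stable point, then this dimension is one and the gradient of the objective lies outside their span. An example in five variables shows that this exceptional case occurs.

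*Keywords:* Semi-infinite programming, strong stability, number of stationary points, singular multipliers, extended Mangasarian-Fromovitz constraint qualification

*Mathematics Subject Classification:* 90C34, 90C31

## 1. Introduction

Our object of study is the problem

$$SIP(f,H,G)\qquad \text{minimize } f(x) \text{ subject to } x\in M[H,G],$$

$$M[H,G]=\{x\in\mathbb R^n \mid h_i(x)=0,\ i=1,\dots,m,\quad G(x,y)\ge 0,\ y\in Y\}.$$

Here $H=(h_1,\dots,h_m)$, all functions are of class $C^2$, and $Y\subset\mathbb R^r$ is an arbitrary compact set. Background can be found in the survey [5].

A stationary point is strongly stable in the sense of Kojima [6] if each $C^2$-small perturbation of the data has exactly one stationary point nearby. Algebraic characterizations under a Mangasarian-Fromovitz condition were given in [6] for finite problems and by Rückmann [8] for semi-infinite problems. For a more recent counterpart with complementarity constraints see [4]. Günzel and Jongen [2] showed that for finite problems the constraint qualification follows from strong stability. Dorsch, Günzel, Guerra-Vázquez and Rückmann [1] extended this to semi-infinite problems and EMFCQ. These two papers are the closest predecessors of the present one.

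A stationary point may persist under perturbations without remaining unique (cf. Robinson [7]). It is therefore natural to ask what survives of [1, 2] when "exactly one" is replaced by "at least one and at most $k$". We call this property *$k$-stability*. We measure the failure of EMFCQ by the *defect* $d(\bar x)$, the dimension of the cone of singular multipliers. Our answer has three parts.

- At a $k$-stable point, $d(\bar x)\le k-1$. In other words, a persistent stationary point of finite defect $d$ can be split into at least $d+1$ stationary points. The case $k=1$ is the theorem of [1].
- The bound is attained for all $k\ge2$ and all $n>m\ge0$. In particular, 2-stability does not imply EMFCQ.
- If the $Dh_i(\bar x)$ are dependent at a $k$-stable point, then $d(\bar x)=1$ and $Df(\bar x)$ is not in their span, however large $k$ is. Without active inequality constraints, therefore, any finite $k$ implies EMFCQ. With active inequalities, the gradient of an equality constraint can even vanish at a 63-stable point.

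To our knowledge, the results for $k\ge 2$ are new for finite problems as well.

Section 2 fixes the terminology and collects some tools. The bounds are proved in Section 3, and the examples are constructed in Section 4.

## 2. Definitions and basic results

Gradients are row vectors, $\|\cdot\|$ is the Euclidean norm, and $B_\delta(z)$ is the open ball with centre $z$ and radius $\delta$. To add a function *locally at $z$* means to multiply it first by a smooth cut-off function of $x$, equal to one near $z$ and supported in a prescribed neighbourhood of $z$. For a finite set $J\subset Y$ put

$$\pi_J(y)=\prod_{y'\in J}\|y-y'\|^2,\qquad \pi_\emptyset=1 .$$

Adding $\varepsilon\pi_J$ to $G$, with $\varepsilon>0$, keeps a feasible point feasible and makes all indices outside $J$ inactive there.

### Stationary points and the defect

For $z\in M[H,G]$ let $Y_0(z)=\{y\in Y\mid G(z,y)=0\}$. Consider the equation

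$$\mu_0Df(z)+\sum_{i=1}^m\lambda_iDh_i(z)-\sum_y\mu(y)D_xG(z,y)=0, \tag{1}$$

where $\mu_0\ge0$, $\lambda\in\mathbb R^m$, and $\mu:Y\to[0,\infty)$ has finite support contained in $Y_0(z)$. The point $z$ is a *Fritz John (FJ) point* if (1) has a nonzero solution, and a *stationary point* if it has a solution with $\mu_0>0$. Local minimizers are FJ points [5].

**Definition 2.1.** The pairs $(\lambda,\mu)$ that solve (1) with $\mu_0=0$ form the cone $S(z)$ of *singular multipliers*. The *defect* $d(z)\in\{0,1,\dots,\infty\}$ is the dimension of the linear hull of $S(z)$. A feasible point with $d(z)\ge1$ is called *singular*.

EMFCQ at $z$ requires that the $Dh_i(z)$ be independent and that some $\xi$ in their common kernel satisfy $D_xG(z,y)\xi>0$ for all $y\in Y_0(z)$. By [1, Lemma 2.4], this is equivalent to $d(z)=0$. Every singular point is a FJ point, and every FJ point is stationary or singular.

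For $(\lambda,\mu)\in S(z)$ we write

$$T(z,\mu)=\{\xi\mid Dh_i(z)\xi=0 \text{ for all } i,\ \ D_xG(z,y)\xi=0 \text{ for all } y\in\operatorname{supp}\mu\}.$$

**Lemma 2.2.** *If feasible points $x^\nu\ne z$ converge to $z$, then every accumulation point $\xi$ of $(x^\nu-z)/\|x^\nu-z\|$ lies in $T(z,\mu)$.*

**Proof.** We have $Dh_i(z)\xi=0$, and $D_xG(z,y)\xi\ge0$ on $Y_0(z)$. Now multiply (1), with $\mu_0=0$, by $\xi$. □

### Stability with k stationary points

The *size on $U$* of a perturbation $(\tilde f,\tilde H,\tilde G)$ is the supremum, over $x\in U$ and $y\in Y$, of the norms of its components and of their first and second derivatives. This is the seminorm used in [1, 8].

**Definition 2.3.** Let $k\ge1$ be an integer. A stationary point $\bar x$ is *$k$-stable* if there is $\delta^*>0$ with the following property. For each $\delta\in(0,\delta^*]$ there is $\gamma>0$ such that every perturbation of size at most $\gamma$ on $\operatorname{cl}B_{\delta^*}(\bar x)$ yields a problem with at least one stationary point in $\operatorname{cl}B_\delta(\bar x)$ and at most $k$ stationary points in $\operatorname{cl}B_{\delta^*}(\bar x)$.

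Thus 1-stability is strong stability. A perturbation can be extended from a closed ball to $\mathbb R^n$ at the cost of a constant factor in its size. Hence $\delta^*$ may always be decreased, and in verifying the definition we may assume that perturbations are small on all of $\mathbb R^n$.

For a $k$-stable point put $V=B_{\delta^*}(\bar x)$ and fix a number $\gamma$ belonging to $\delta=\delta^*/2$. A problem is *admissible* if it arises from a perturbation of size less than $\gamma$ on $\operatorname{cl}V$. Sufficiently small perturbations of an admissible problem are admissible.

**Lemma 2.4.** *Let $\bar x$ be $k$-stable. Then $m\le n$, and every admissible problem has at least one stationary point and at most $k$ FJ points in $V$.*

**Proof.** If $m>n$, then $H(\operatorname{cl}V)$ has measure zero in $\mathbb R^m$. Some arbitrarily small constant shifts of $H$ then have no zero in $\operatorname{cl}V$, which is impossible.

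The existence statement is part of the definition. For the count we argue as in [1, Proposition 3.2]. By [1, Proposition 3.1], a singular point can be made stationary by an arbitrarily small local perturbation. Working in disjoint neighbourhoods, we could therefore turn $k+1$ FJ points into $k+1$ stationary points of an admissible problem. □

### An auxiliary result

We need Alexandrov's theorem in the following form [9, Theorem 14.25].

**Lemma 2.5.** *Let $c$ be a concave function plus a multiple of $\|x\|^2$ on an open ball. At almost every point $z$, the function $c$ is differentiable and there is a symmetric matrix $A$ such that, as $u\to0$,*

$$c(z+u)=c(z)+Dc(z)u+\tfrac12u^\top Au+o(\|u\|^2),\qquad v=Dc(z)+u^\top A+o(\|u\|), \tag{2}$$

*uniformly over all supergradients $v$ of $c$ at $z+u$.*

## 3. Results

The first proposition trades one dimension of the singular cone for one additional singular point.

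**Proposition 3.1.** *Let $z$ be a nonisolated point of $M[H,G]$ at which the $Dh_i(z)$ are independent and $d(z)\ge l$ for an integer $l\ge1$. Let $U$ be a neighbourhood of $z$. Then there are functions $G'$, arbitrarily close to $G$ and equal to $G$ for $x\notin U$, such that*

(i) *$z$ is a nonisolated point of $M[H,G']$ with defect at least $l-1$;*

(ii) *$M[H,G']$ has a singular point in $U\setminus\{z\}$.*

**Proof.** Let $z=0$ and $\operatorname{cl}B_\delta(0)\subset\operatorname{int}U$. Choose a finite set $J\subset Y_0(0)$ such that the singular multipliers with $\operatorname{supp}\mu\subset J$ form a cone $S_J$ of dimension at least $l$. This cone is pointed, since the $Dh_i(0)$ are independent. It is cut out of its linear hull by the inequalities $\mu(y)\ge0$, $y\in J$. Hence it has a facet of the form $S_J\cap\{\mu(y^*)=0\}$.

Put $\beta=\pi_{J\setminus\{y^*\}}$, fix a small $\varepsilon>0$, and consider the closed set

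$$N=\{(x,s)\mid \|x\|\le\delta,\ H(x)=0,\ \ G(x,y)+\beta(y)(\varepsilon\|x\|^2-s)\ge0,\ y\in Y\}.$$

Take $(\lambda,\mu)\in S_J$ with $\mu(y^*)>0$. The function $L=\sum_y\mu(y)G(\cdot,y)-\sum_i\lambda_ih_i$ vanishes at $0$ together with its gradient. On $N$ we have $\mu(y^*)\beta(y^*)(s-\varepsilon\|x\|^2)\le L(x)$. Thus, for some $C>0$,

$$s\le C\|x\|^2\quad\text{on } N. \tag{3}$$

Choose a feasible point $x^0$ with small norm $a>0$, and put

$$\omega(t)=a^{1/2}t^{3/2}+t^3/a .$$

We maximize $s/\omega(\|x\|)$ over the points of $N$ with $x\neq0$. At $(x^0,\varepsilon a^2)\in N$ this quotient equals $\varepsilon/2$. By (3), it is at most $C\min\{\tau^{1/2},\tau^{-1}\}$, where $\tau=\|x\|/a$. Consequently, a maximum $\kappa\in[\varepsilon/2,C]$ is attained at a point $(z',s')$ with

$$(\varepsilon/2C)^2\le\|z'\|/a\le 2C/\varepsilon .$$

For small $a$ we have $z'\in B_\delta(0)$. Let $\ell(x)=s'+v(x-z')$ be the linearization of $\kappa\omega(\|x\|)$ at $z'$. For fixed $\varepsilon$ we have $s'=O(a^2)$ and $v=O(a)$. Since $t\omega'(t)>\omega(t)$ for $t>0$, we also have $\ell(0)<0$. Define

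$$G'(x,y)=G(x,y)+\beta(y)\big(\varepsilon\|x\|^2-\ell(x)\big)$$

on $B_\delta(0)$, and cut off the added term within $U$. Choosing first $\varepsilon$ and then $a$ small makes this perturbation arbitrarily small.

For $x$ near $0$ we have $G'\ge G$, and $G'(\cdot,y)=G(\cdot,y)$ for $y\in J\setminus\{y^*\}$. So $0$ remains a nonisolated feasible point, and all multipliers in the chosen facet survive. This proves (i).

The point $(z',s')$ is a local minimizer of $\kappa\omega(\|x\|)-s$ on $N$. The inequalities defining $N$ take the values $G'(z',y)$ at this point, so $z'\in M[H,G']$. The FJ condition gives a nonzero triple $(\mu_0',\lambda',\mu')$, with $\mu'$ supported where $G'(z',y)=0$, such that

$$\mu_0'=\sum_y\mu'(y)\beta(y),$$

$$\mu_0'v+\sum_i\lambda_i'Dh_i(z')-\sum_y\mu'(y)\big(D_xG(z',y)+2\varepsilon\beta(y)z'^\top\big)=0 .$$

The first equation shows that $(\lambda',\mu')\ne0$. Substituting it into the second gives

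$$\sum_i\lambda_i'Dh_i(z')-\sum_y\mu'(y)D_xG'(z',y)=0.$$

This proves (ii). □

The next proposition gains one point over Lemma 2.4. Its two cases are adapted from the proofs in [1, 2].

**Proposition 3.2.** *If $\bar x$ is $k$-stable, then every admissible problem has at most $k-1$ singular points in $V$.*

**Proof.** Suppose that an admissible problem has $k$ singular points in $V$. At each such point $z$ choose a nonzero $(\lambda,\mu)\in S(z)$. All perturbations below are made in disjoint neighbourhoods of these points.

*Case 1: $T(z,\mu)$ contains some $\xi\ne0$.* Locally at $z$, add $\varepsilon\pi_{\operatorname{supp}\mu}$ to $G$, and add a small linear function to $f$ so that $Df(z)\xi\ne0$. Then $z$ is still singular. It is not stationary, because all active gradients annihilate $\xi$.

*Case 2: $T(z,\mu)=\{0\}$.* By Lemma 2.2, $z$ is an isolated feasible point. Moreover $\mu\ne0$, since $m\le n$ dependent vectors cannot span $\mathbb R^n$. Hence $Y_0(z)\neq\emptyset$.

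First make the perturbations of Case 1. The $k$ points remain FJ points, so by Lemma 2.4 there are no other FJ points in $V$. Every stationary point in $V$ is therefore a point of Case 2.

Now subtract a small positive constant from $G$ locally at each point of Case 2, within a closed ball that contains no other feasible point. Exactly these points disappear from the feasible set, and the data do not change near the remaining feasible points. We obtain an admissible problem without stationary points in $V$, contrary to Lemma 2.4. □

We turn to dependent equality constraints.

**Proposition 3.3.** *Let $\bar x$ be $k$-stable and let the $Dh_i(\bar x)$ be linearly dependent. Then $d(\bar x)=1$, and $Df(\bar x)$ is not in the span of the $Dh_i(\bar x)$.*

**Proof.** Suppose that the conclusion fails. We construct an admissible problem with $k+1$ FJ points in $V$. After an invertible linear recombination of the equations, we may assume $Dh_m(\bar x)=0$. Put $E=D^2h_m(\bar x)$, $c_0=h_m$, and $c_i=h_i$ for $1\le i<m$.

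*Step 1: a second linear relation.* We choose vectors $v_1,\dots,v_p$ and a finite set $J\subset Y_0(\bar x)$ according to the first applicable case.

*Case A: $Dh_1(\bar x),\dots,Dh_{m-1}(\bar x)$ are dependent.* Put $p=m-1$ and $J=\emptyset$. Take vectors $v_i$ of rank exactly $p-1$, arbitrarily close to these gradients.

In the other two cases these gradients are independent, and we set $v_i=Dh_i(\bar x)$ for $1\le i<m$.

*Case B: $Df(\bar x)$ lies in their span.* Put $p=m$, $J=\emptyset$, $c_p=f(\bar x)-f$ and $v_p=-Df(\bar x)$.

*Case C: $d(\bar x)\ge2$.* The singular multipliers with $\mu=0$ form a line, so there is one with $\mu\ne0$. Choose such a multiplier with minimal support $J=\{y^1,\dots,y^q\}$. Put $p=m-1+q$ and $v_{m-1+j}=D_xG(\bar x,y^j)$.

In each case the linear relations among $v_1,\dots,v_p$ are the multiples of a single vector $(\alpha_1,\dots,\alpha_p)$, with $\alpha_i>0$ for $i\ge m$. In Case C, a second relation would allow us to shrink $J$. After renumbering in Case A, we always have $\alpha_p\ne0$. Let $W$ be the span of the $v_i$ and $T$ their common kernel.

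In Case A, $\dim T=n-m+2\ge2$. In Cases B and C, shift $h_m$ by small constants of either sign. By $k$-stability there are two sequences converging to $\bar x$ that satisfy all the other constraints, one with $h_m>0$ and one with $h_m<0$. Apply Lemma 2.2 to the system without $h_m$, and Taylor's formula to $h_m$. We get unit vectors $\xi^\pm\in T$ with $\pm(\xi^\pm)^\top E\xi^\pm\ge0$. Thus

$$\dim T\ge2,\qquad\text{or else}\qquad p\ge m,\quad T=\mathbb R\xi\neq\{0\},\quad \xi^\top E\xi=0 . \tag{4}$$

*Step 2: passage to finitely many functions.* Add a small positive multiple of $\pi_J$ to $G$. In Case C choose disjoint closed balls $K_j$ centred at the $y^j$, and put

$$c_{m-1+j}(x)=\min_{y\in Y\cap K_j}G(x,y).$$

For $x$ near $\bar x$, the function $G$ has a positive lower bound on the rest of $Y$ (on all of $Y$ in Cases A and B). We keep all later perturbations so small that these indices stay inactive.

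By a *gradient* of $c_{m-1+j}$ at $x$ we mean any vector $D_xG(x,y)$ with $y$ attaining the minimum. It is a supergradient, and it tends to $v_{m-1+j}$ as $x\to\bar x$, because the minimizers tend to $y^j$.

We can add a small $C^2$-function $\varphi(x)$ to any one $c_i$ without affecting the others. For $c_{m-1+j}$, add $\beta_j(y)\varphi(x)$ to $G$, where $\beta_j$ is smooth, equals one on $K_j$, and vanishes on the other balls.

Each $c_i$ satisfies the hypothesis of Lemma 2.5 near $\bar x$. Choose a point $z$, arbitrarily close to $\bar x$, at which (2) holds for all $c_i$, with matrices $A_i$. By adding small polynomials of degree at most two, we arrange that

$$c_i(z)=0\ \ (0\le i\le p),\qquad Dc_i(z)=v_i\ \ (1\le i\le p),\qquad Dc_0(z)=0,\qquad A_0=E .$$

The point $z$ is now fixed.

*Step 3: a degenerate direction.* We claim that, after a further arbitrarily small perturbation, the following hold for $K=\{0,\dots,p\}$ or $K=\{0,\dots,p-1\}$. Here $u_i=Dc_i(z)$ and $A_i$ refer to the perturbed functions.

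(a) $c_i(z)=0$ for $i\in K$. If $p\notin K$, then $p\ge m$ and $c_p(z)>0$.

(b) The relations among the $u_i$, $i\in K$, are the multiples of one vector $\alpha\neq0$, and $\alpha_i>0$ for $i\ge m$.

(c) There is $\xi\ne0$ such that $u_i\xi=0$ for $i\in K$, and $\xi^\top\sum_{i\in K}\alpha_iA_i$ lies in the span of these $u_i$.

Suppose first that $\dim T\ge2$, and pick $\xi\in T\setminus\{0\}$. By adding a small multiple of $\|x-z\|^2$ to $c_0$, we may assume $\xi^\top A_0\xi\ne0$. Choose $\alpha_0$ so that the row vector $b=\xi^\top\sum_{i=0}^p\alpha_iA_i$ satisfies $b\xi=0$. Since $W$ is a proper subspace of the annihilator of $\xi$, there is $u\notin W$ with $u\xi=0$ and $b\in W+\mathbb Ru$.

Add $\varepsilon u(x-z)$ to $c_0$ and $-\varepsilon(\alpha_0/\alpha_p)u(x-z)$ to $c_p$. The $p+1$ new gradients span the $p$-dimensional space $W+\mathbb Ru$ and satisfy the relation $(\alpha_0,\dots,\alpha_p)$. This gives (a)–(c).

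In the second alternative of (4), the vectors $v_1,\dots,v_{p-1}$ form a basis of the annihilator of $\xi$, and this annihilator contains $\xi^\top E$. Add $\varepsilon>0$ to $c_p$, and subtract

$$\varepsilon\sum_{i=1}^{p-1}\Big(v_i(x-z)+\tfrac12(x-z)^\top A_i(x-z)\Big)$$

from $c_0$. Take $K=\{0,\dots,p-1\}$ and the new relation $\alpha=(1,\varepsilon,\dots,\varepsilon)$. Then $\sum_{i\in K}\alpha_iA_i=E$, and (a)–(c) follow.

*Step 4: many FJ points.* By (c), $\sum_{i\in K}\alpha_i\xi^\top A_i\xi=0$. Hence (b) and (c) provide $w\in\mathbb R^n$ and numbers $\theta_i$ with

$$u_iw+\tfrac12\xi^\top A_i\xi=0\quad(i\in K),\qquad \sum_{i\in K}\big(\theta_iu_i+\alpha_i\xi^\top A_i\big)=0 .$$

For $t>0$ put $z_t=z+t\xi+t^2w$ and $\alpha_i(t)=\alpha_i+t\theta_i$. Let $u_i(t)$ be a gradient of $c_i$ at $z_t$. By (2),

$$c_i(z_t)=o(t^2)\quad(i\in K),\qquad R(t):=\sum_{i\in K}\alpha_i(t)u_i(t)=o(t).$$

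Fix $i_0$ with $\alpha_{i_0}\ne0$, and a cut-off function $\chi$ equal to one near $0$ and supported in $B_{\|\xi\|/4}(0)$. Put $\chi_t(x)=\chi((x-z_t)/t)$. Subtract $c_i(z_t)\chi_t$ from each $c_i$, $i\in K$. From $c_{i_0}$ subtract in addition

$$\chi_t(x)\,R(t)(x-z_t)/\alpha_{i_0}(t).$$

These corrections have $C^2$-size $o(1)$. After them, $z_t$ is feasible and the $c_i$, $i\in K$, vanish there. Their gradients satisfy a relation with the coefficients $\alpha_i(t)$, which are not all zero and are positive for $i\ge m$. So $z_t$ is a FJ point.

For $t=\tau,\tau/4,\dots,\tau/4^k$ and small $\tau$, the corrections have disjoint supports. Making all of them produces $k+1$ FJ points, which contradicts Lemma 2.4. □

We can now prove the main result.

**Theorem 3.4.** *Let $\bar x$ be a $k$-stable stationary point of $SIP(f,H,G)$. Then*

$$d(\bar x)\le k-1 .$$

*If the $Dh_i(\bar x)$ are linearly dependent, then $d(\bar x)=1$ and $Df(\bar x)$ is not in their span.*

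**Proof.** If the $Dh_i(\bar x)$ are dependent, Proposition 3.3 gives the second assertion. In particular $\bar x$ is singular with $d(\bar x)=1$, and Proposition 3.2 gives $k\ge2$.

Let the $Dh_i(\bar x)$ be independent, and suppose that $d(\bar x)\ge k$. Then $Y_0(\bar x)\ne\emptyset$. The problems with constraint $G-\varepsilon$ have feasible points that converge to $\bar x$ as $\varepsilon\downarrow0$. These points differ from $\bar x$, so $\bar x$ is not isolated in $M[H,G]$.

Apply Proposition 3.1 at $\bar x$ a total of $k-1$ times. Each time choose $U\subset V$ with closure avoiding the singular points already created. We obtain an admissible problem with $k-1$ singular points in $V\setminus\{\bar x\}$, and $\bar x$ still has defect at least one. This contradicts Proposition 3.2. □

**Corollary 3.5.** *Let $\bar x$ be $k$-stable.*

(i) *If $Y_0(\bar x)=\emptyset$, then EMFCQ holds at $\bar x$.*

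(ii) *Let $J$ be the union of the sets $\operatorname{supp}\mu$ over all $(\lambda,\mu)\in S(\bar x)$. If $J\ne\emptyset$, then $|J|\le n-m+k-2$.*

**Proof.** In (i), stationarity puts $Df(\bar x)$ in the span of the $Dh_i(\bar x)$. These gradients are therefore independent.

For (ii), take a singular multiplier whose support has $q\ge1$ elements. As in the preceding proof, $\bar x$ is not isolated, so $T(\bar x,\mu)\ne\{0\}$. The $m+q$ gradients involved thus have rank at most $n-1$. Every relation among them that is close to $(\lambda,\mu)$ belongs to $S(\bar x)$. Hence $m+q-(n-1)\le d(\bar x)\le k-1$. Since the support of a sum of singular multipliers is the union of their supports, (ii) follows. □

**Remark 3.6.** These results remain true if the upper bound $k$ in Definition 2.3 counts only stationary points with linearly independent active gradients. Indeed, the upper bound was used only in Lemma 2.4, and any stationary point acquires independent active gradients under a suitable small local perturbation. First make the $Dh_i$ independent, adjusting $Df$ so as to preserve (1). Then choose a solution of (1) with $\mu_0=1$ and minimal support $J$, and add $\varepsilon\pi_J$ to $G$.

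## 4. Examples

We construct finite problems and transfer them to an interval of indices by the standard reduction approach (cf. [5]). For a finite problem with inequalities $g_j\ge0$, $k$-stability refers to $C^2$-small perturbations of $f$, $H$ and each $g_j$.

**Lemma 4.1.** *Let $0$ be a $k$-stable point of a finite problem with polynomial data $f,H,g_1,\dots,g_q$, where $g_j(0)=0$ for all $j$. Choose polynomials $L_j$ with $L_j(i)=\delta_{ij}$ and $L_j'(i)=0$ for $1\le i,j\le q$, and put*

$$Y=[0,q+1],\qquad G(x,y)=\sum_{j=1}^qL_j(y)g_j(x)+\prod_{j=1}^q(y-j)^2 .$$

*Then $0$ is $k$-stable for $SIP(f,H,G)$ and has the same singular multipliers.*

**Proof.** We have $Y_0(0)=\{1,\dots,q\}$, $G(x,j)=g_j(x)$ and $D_yG(x,j)=0$. The statement on multipliers follows.

Choose disjoint compact intervals $K_j$ around the points $j$ and a small closed ball $U$ around $0$, such that $D_y^2G>0$ on each $U\times K_j$ and $G$ has a positive lower bound on the rest of $U\times Y$. For $\hat G$ close to $G$ and $x\in U$, the function $\hat G(x,\cdot)$ has a unique minimizer $y_j(x)$ on $K_j$. This minimizer is uniformly close to $j$, and it is $C^1$ by the implicit function theorem. The function $\hat g_j(x)=\hat G(x,y_j(x))$ satisfies

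$$D\hat g_j=D_x\hat G,\qquad D^2\hat g_j=D^2_x\hat G-(D_xD_y\hat G)^\top(D_xD_y\hat G)/D_y^2\hat G .$$

It is therefore $C^2$-close to $g_j$. In $U$, the perturbed semi-infinite problem has the same stationary points as the perturbed finite problem with the constraints $\hat g_j\ge0$. □

In both examples, some of the constraint functions are distinct coordinate functions. We may regard these as unperturbed, by taking their perturbed versions as new coordinates. This change of coordinates is $C^2$-close to the identity. It preserves stationarity, and on bounded sets it alters the other functions only by $C^2$-small amounts.

### The bound k − 1 is attained

**Theorem 4.2.** *For all $n>m\ge0$ and $k\ge2$ there is a semi-infinite problem with polynomial data and an interval $Y$ that has a $k$-stable point of defect $k-1$. At this point equality also holds in Corollary 3.5 (ii).*

**Proof.** Write $x=(t,w,u)\in\mathbb R\times\mathbb R^{n-m-1}\times\mathbb R^m$, and consider the problem

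$$\text{minimize } t^2+\sum_iw_i\quad\text{subject to}\quad u=0,\quad w\ge0,\quad g_j=t^2-\sum_iw_i\ge0\ \ (1\le j\le k-1).$$

At $0$, the singular multipliers of the $g_j$ are arbitrary nonnegative numbers, the multiplier of each $w_i$ is their sum, and $\lambda=0$. So the defect is $k-1$, and $n-m+k-2$ indices are involved. By Lemma 4.1 it remains to prove $k$-stability.

Perturb $f$ and the $g_j$ slightly on $[-1,1]^n$. We still have $D_{w_i}f>0$ and $D_{w_i}g_j<0$. At a stationary point the multiplier of each constraint $w_i\ge0$ is therefore positive. The stationary points are thus exactly the points $(t,0,0)$ for which $t$ is stationary for the restricted problem

$$\text{minimize }\varphi(t)\quad\text{subject to}\quad\psi_j(t)\ge0\quad(1\le j\le k-1).$$

Here $\varphi$ and the $\psi_j$ are $C^2$-close to $t^2$, and hence strictly convex. Let $t_0$ be the minimizer of $\varphi$. Each set $I_j=\{\psi_j<0\}$ is an open interval, possibly empty. The point $t_0$ and these intervals lie close to $0$.

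A feasible point $t>t_0$ is stationary exactly when it is the right endpoint of a nonempty $I_j$. A feasible point $t<t_0$ is stationary exactly when it is a left endpoint. So an interval that does not contain $t_0$ contributes at most one stationary point other than $t_0$.

If $t_0$ is feasible, it is stationary, and there are at most $1+(k-1)$ stationary points. Otherwise, the intervals containing $t_0$ together contribute at most the two endpoints of their union, and there are at most $2+(k-2)$ stationary points. In this case the smallest feasible $t>t_0$ is stationary. □

### The exceptional case occurs

The quadratic form below has the sign pattern of the negative of Horn's copositive matrix [3]. The existence proof rests on the fact that the underlying cycle has odd length.

**Theorem 4.3.** *There is a semi-infinite problem with $n=5$, $m=1$, polynomial data and an interval $Y$ that has a 63-stable point at which the gradient of the equality constraint vanishes.*

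**Proof.** With indices taken modulo 5, let

$$Q(x)=x^\top Bx=-\sum_{i=1}^5x_i^2+12\sum_{i=1}^5x_ix_{i+1}-240\sum_{i=1}^5x_ix_{i+2}.$$

Thus $B_{ii}=-1$, $B_{i,i\pm1}=6$ and $B_{i,i\pm2}=-120$. By Lemma 4.1 it suffices to show that $0$ is 63-stable for the problem

$$\text{minimize } x_1+\dots+x_5\quad\text{subject to}\quad Q(x)=0,\quad x\ge0 .$$

Let $f$ and $h$ differ from $\sum x_i$ and $Q$ by perturbations of size at most $\eta$ on the closed unit ball, where $\eta$ is small. We work within this ball and normalize $f(0)=0$, so that $f(x)=(1+O(\eta))\sum x_i$ for $x\ge0$. A subscript $F\subset\{1,\dots,5\}$ denotes restriction to the variables in $F$. The unit vectors are denoted by $e_i$, and $\mathbf 1$ is a vector of ones.

*Step 1: there are at most 63 stationary points.* For $F\ne\emptyset$ we have $B_F\equiv-\mathrm{Id}\pmod 6$. Hence

$$\det B_F\equiv\pm1,\qquad \mathbf 1^\top\operatorname{adj}(B_F)\mathbf 1\equiv\pm|F|\not\equiv0\pmod 6 .$$

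So $B_F$ is invertible and $\mathbf 1^\top B_F^{-1}\mathbf 1\ne0$.

A stationary point with support $F$ satisfies $h(x)=0$. Since $D_Ff\ne0$, it also satisfies

$$D_Fh(x)=t\,D_Ff(x),\qquad x\in\mathbb R^F, \tag{5}$$

for some $t=O(\|x\|+\eta)$. For the unperturbed data, (5) reads $2B_Fx=t\mathbf 1$. By the contraction principle and the implicit function theorem, there is a fixed $t_*>0$ such that, for small $\eta$ and $|t|<t_*$, equation (5) has a unique solution $x(t)$ in the unit ball, and $x(t)$ is $C^1$. Differentiation gives

$$\frac{d}{dt}h(x(t))=t\,D_Ff\,(D_F^2h-tD_F^2f)^{-1}D_Ff^\top=t\Big(\tfrac12\mathbf 1^\top B_F^{-1}\mathbf 1+O(\eta)\Big).$$

So $h(x(t))$ is strictly monotone on each side of $t=0$ and has at most two zeros. Counting the origin as well, we find at most $2\cdot31+1=63$ stationary points in a fixed neighbourhood of $0$.

*Step 2: auxiliary minimization problems.* If $h(0)=0$, the origin is stationary. Otherwise choose $\sigma=\pm1$ with $\sigma h(0)<0$. Let $P$ be either the nonnegative orthant or one of its faces spanned by $e_l$ and $e_{l+1}$. Let $z$ minimize $f$ on $P\cap\{\sigma h\ge0\}$.

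Since $Q(e_l)=-1$ and $Q(e_l+e_{l+1})=10$, such a point exists and $z=O(\sqrt\eta)$. Clearly $z\ne0$. Moreover $h(z)=0$, because $f$ increases in every variable. Let $F$ be the support of $z$. We claim that

$$D_Fh(z)=0\quad\Longrightarrow\quad |F|=1\ \text{ and }\ \sigma=1 . \tag{6}$$

Indeed, if $\xi\in\mathbb R^F$ and $Df(z)\xi<0$, then $\sigma h(z+t\xi)<0$ for small $t>0$. When $D_Fh(z)=0$, this gives $\sigma\xi^\top D_F^2h(z)\xi\le0$ on an open half-space, and hence on all of $\mathbb R^F$. Every principal $2\times2$ minor of $B$ is negative, so $|F|=1$. Then $B_{ii}<0$ forces $\sigma=1$.

*Step 3: there is a stationary point near $0$.* First let $P$ be the whole orthant. Then $z$ also minimizes $f$ on $P\cap\{h=0\}$. If $D_Fh(z)\ne0$, the active gradients are independent and $z$ is stationary.

Otherwise, (6) gives $\sigma=1$ and $z=\rho e_i$ with $\rho>0$. Taylor's formula at $z$ yields $h(0)=-\rho^2(1+O(\eta))$. With $c=Dh(0)/\rho$ we obtain, for $\|\rho x\|\le1$,

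$$\rho^{-2}h(\rho x)=-1+cx+Q(x)+O\big(\eta(1+\|x\|^2)\big), \tag{7}$$

$$\rho^{-1}Dh(\rho x)=c+2x^\top B+O(\eta\|x\|). \tag{8}$$

By the minimality of $z$, we have $h(\rho x)<0$ whenever $x\ge0$ and $\sum x_l\le0.8$. Inserting $x=e_l/2$ and $x=0.4(e_l+e_{l+1})$ into (7) gives

$$c_l<3,\qquad c_l+c_{l+1}<0\qquad\text{for all } l .$$

No two neighbouring entries of $c$ are both positive. Since the cycle has odd length, some two neighbouring entries are both nonpositive. By cyclic symmetry, assume $c_1,c_2\le0$.

Now apply Step 2 to the face spanned by $e_1$ and $e_2$, and write the minimizer as $\rho a$. From $h(\rho a)=0$, $ca\le0$ and (7) we get

$$12a_1a_2\ge0.9\,(1+a_1^2+a_2^2).$$

For $\zeta=\min\{a_1,a_2\}$ this implies $\zeta\ge0.15$ and $\max\{a_1,a_2\}\le14\zeta$. In particular, the support of $a$ is $F=\{1,2\}$, and (6) shows that $D_Fh(\rho a)\ne0$. The optimality condition within the face gives

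$$D_Ff(\rho a)=\kappa D_Fh(\rho a)\quad\text{for some }\kappa>0.$$

For $l=3,4,5$, one of the entries $B_{l1},B_{l2}$ equals $-120$ and the other is at most $6$. Since $c_l<3\le20\zeta$, formula (8) gives

$$\rho^{-1}D_{x_l}h(\rho a)\le\big(20+168-240+O(\eta)\big)\zeta<0 .$$

Hence the multipliers $D_{x_l}f-\kappa D_{x_l}h$ of the constraints $x_l\ge0$, $l=3,4,5$, are positive. So $\rho a=O(\sqrt\eta)$ is a stationary point of the full problem. □

We do not know the smallest values of $k$ and of $n-m$ for which the exceptional case occurs.
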